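# On Sparse Oblivious Subspace Embeddings with One Random Sign per Column

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xu (2022) studied sparse random matrices whose columns are exchangeable and may carry only one random sign each. They proved that such matrices embed any $d$-dimensional subspace with $O(\epsilon^{-2}d\log^6(d/\delta))$ rows and $O(\epsilon^{-1}\log^2(d/\delta))$ nonzeros per column. The recent proof of the Nelson–Nguyen conjecture for SparseStack does not cover this class. In this work, we drop exchangeability and show that $O(\epsilon^{-2}(d+\log(1/\delta))\log(d/\delta))$ rows and $O(\epsilon^{-1}\log(d/\delta))$ nonzeros suffice. Over a wide range of parameters, a refined form of this bound matches a lower bound which we prove for all sign-consistent matrices. In particular, for small fixed $\epsilon$ and $\delta$, the optimal dimension of a sign-consistent subspace embedding is $\Theta(d\log d/\log\log d)$. Our main tool replaces the column signs by a sparse complex random vector with the same moments. As an application, we remove the condition on the sample size which Wang and Xu left open for their fast transform.

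## 1 INTRODUCTION

Many problems in statistics and machine learning involve matrices with so many rows that exact linear algebra is too slow. Sketching multiplies the data by a short random matrix and works with the product (Sarlós, 2006; Woodruff, 2014). In least squares, for instance, the data $(\mathbf A,\mathbf y)$ are replaced by $(\mathbf{\Pi A},\mathbf{\Pi y})$. The small problem yields a nearly optimal solution whenever $\mathbf\Pi$ nearly preserves lengths in the span of $\mathbf y$ and the columns of $\mathbf A$.

For $\epsilon,\delta\in(0,1)$, a random $m\times n$ matrix $\mathbf\Pi$ is a $(d,\epsilon,\delta)$ Oblivious Subspace Embedding (OSE) if

$$\Pr(\|\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d\|>\epsilon)<\delta$$

for every fixed $\mathbf U\in\mathbb R^{n\times d}$ with orthonormal columns.

A standard choice is the Sparse Johnson–Lindenstrauss Transform (SJLT) of Kane and Nelson (2014), which has $s$ nonzeros per column. Nelson and Nguyen (2013) conjectured that $m=O(\epsilon^{-2}(d+\log(1/\delta)))$ and $s=O(\epsilon^{-1}\log(d/\delta))$ suffice. Cohen (2016) obtained this sparsity with an extra logarithmic factor in $m$, and Chenakkod et al. (2024, 2025, 2026) narrowed the gap to sub-polylogarithmic factors. Tropp (2026) treated the smallest singular value, and Tikhomirov (2026) bounded the largest one for negatively associated supports. Heidary (2026) then proved the conjecture for the fully independent block construction, known as SparseStack. All these results give each nonzero entry its own independent random value.

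A second line of work uses a single sign for each column. A matrix is *sign-consistent* if each of its columns is entrywise nonnegative or entrywise nonpositive. Motivated by neuroscience, Allen-Zhu et al. (2014) showed that a sign-consistent SJLT preserves one vector with $m=O(\epsilon^{-2}\log^2(1/\delta))$; see also Jagadeesan (2019). Wang and Xu (2022) proved a subspace embedding theorem which covers both kinds of signs and allows dependent, exchangeable columns. To our knowledge, their bound $m=O(\epsilon^{-2}d\log^6(d/\delta))$ is still the best nearly linear bound for this class, and for sign-consistent matrices.

The present work sharpens that theorem and weakens its hypotheses. We make four contributions.

- We prove the embedding property for the class of Wang and Xu without exchangeability (Theorem 1). With one sign per column and fixed $\epsilon,\delta$, the dimension drops from $d\log^6d$ to $d\log d/\log\log d$, and the sparsity from $\log^2d$ to $\log d/\log\log d$.
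- We show that random column signs alone reduce the analysis of any sketch to coordinate subspaces (Theorem 2). No independence, permutation symmetry or sparsity of the sketch is needed.
- We prove a matching lower bound for sign-consistent matrices with arbitrary real entries. In a wide range of parameters, this determines the feasible pairs $(m,s)$ up to constants (Theorem 3).
- We show that the fast transform of Wang and Xu is an OSE for every $n\ge m$ (Proposition 1). This answers the open problem in their paper.

All proofs are given in the supplementary material.

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and $|I|$ for the cardinality of a set. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a random scalar, vector or matrix $X$, let $\|X\|_{L^p}=(\mathrm E\|X\|^p)^{1/p}$. For a square matrix $\mathbf M$, let $\mathbf M_I$ be its principal submatrix on $I$, and let $\operatorname{off}(\mathbf M)$ be $\mathbf M$ with its diagonal set to zero. The rows of $\mathbf U$ are $\mathbf u_1^\top,\dots,\mathbf u_n^\top$, so $\sum_j\mathbf u_j\mathbf u_j^\top=\mathbf I_d$. The matrix $\mathbf D$ is always diagonal with independent Rademacher entries. The constant $C$ may change from line to line.

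Put $\operatorname{Log}x=\max\{1,\log x\}$. For $K\ge1$, this function satisfies

$$\operatorname{Log}(x/K)\ge\frac{\operatorname{Log}x}{1+\log K}.\tag{1}$$

Throughout, we use

$$\ell:=\operatorname{Log}(d/\delta),\qquad d_*:=d+\ell=\Theta(d+\log(1/\delta)).$$

An SJLT has the form $s^{-1/2}\mathbf\Delta\circ\mathbf\Sigma$, where $\circ$ is the entrywise product, $\mathbf\Sigma$ holds the signs, and $\mathbf\Delta\in\{0,1\}^{m\times n}$ has independent columns. In the *graph construction*, each column of $\mathbf\Delta$ indicates a uniform $s$-subset of $[m]$. In the *block construction*, it has one uniformly placed nonzero in each of $s$ equal blocks of rows. The sign-consistent SJLT is obtained when $\mathbf\Sigma$ is constant along each column.

## 3 SUBSPACE EMBEDDING PROPERTY WITHOUT EXCHANGEABILITY

We work under the following assumption.

**Assumption 1.** *Let $\mathbf\Pi=s^{-1/2}\mathbf\Delta\circ\mathbf\Sigma$, where the $m\times n$ random matrices $\mathbf\Delta=(\delta_{i,j})$ and $\mathbf\Sigma=(\sigma_{i,j})$ are independent and have these properties.*

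1. *Either (a) all $\sigma_{i,j}$ are independent Rademacher variables, or (b) $\sigma_{i,j}=\sigma_j$ for independent Rademacher variables $\sigma_1,\dots,\sigma_n$.*
2. *Every $\delta_{i,j}$ lies in $\{-1,0,1\}$.*
3. *Every column of $\mathbf\Delta$ has exactly $s$ nonzeros.*
4. *For a constant $c$ and all $\mathcal S\subset[m]\times[n]$, we have $\mathrm E\prod_{(i,j)\in\mathcal S}|\delta_{i,j}|\le(cs/m)^{|\mathcal S|}$.*

These are the first four conditions of Wang and Xu (2022). They write the third as $\sum_i\delta_{i,j}=s$, but use it with absolute values. Their fifth condition is that the columns of $\mathbf\Delta$ are exchangeable. Under all five, their Theorem 1 gives the OSE property for

$$m\ge C\log^2(d/\delta)\,s^2d,\qquad s\ge C\epsilon^{-1}\log^2(d/\delta).\tag{2}$$

Our main result is the following.

**Theorem 1.** *There is a constant $C$, depending only on $c$, with the following property. Let $\mathbf\Pi$ satisfy Assumption 1, let $\epsilon,\delta\in(0,1)$, and suppose*

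$$m\ge\frac{Cd_*}{\epsilon^2},\qquad s\ge\frac C\epsilon\left(\frac{\ell}{\operatorname{Log}\big(\epsilon m/(d_*+s)\big)}+\sqrt{\frac{\ell}{\operatorname{Log}(\epsilon^2m/d_*)}}\right).\tag{3}$$

*Under scheme (b), suppose also that*

$$m\ge Csd_*/\epsilon.\tag{4}$$

*Then $\mathbf\Pi$ is a $(d,\epsilon,\delta)$-OSE.*

Since $\operatorname{Log}\ge1$, the sparsity condition holds whenever $s\ge2C\ell/\epsilon$. Under scheme (b), one can therefore always take

$$s=\Theta(\ell/\epsilon),\qquad m=\Theta(d_*\ell/\epsilon^2).$$

For $\delta\ge e^{-d}$, this saves five logarithmic factors in $m$ and one in $s$ compared with (2). The denominators in (3) give a further saving, which Section 5 shows to be optimal.

Under scheme (a), Theorem 1 gives the parameters of Heidary (2026), up to constants, for the whole class. Our main interest is scheme (b), where those parameters are unattainable in general.

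The columns of $\mathbf\Delta$ may be dependent and differently distributed, and the signs inside $\mathbf\Delta$ are arbitrary. The proof bounds $\mathrm E\operatorname{tr}((\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d)^p)$ for an even $p\le3\ell$. Thus $\lceil6\ell\rceil$-wise independent signs suffice, and condition 4 is needed only for $|\mathcal S|\le6\ell$.

In the graph expansions of Nelson and Nguyen (2013) and Wang and Xu (2022), symmetry among the columns serves to separate $\mathbf U$ from $\mathbf\Delta$. The next section separates them by a different method.

## 4 A SPARSE SUBSTITUTE FOR RANDOM SIGNS

The trace of $(\mathbf U^\top\mathbf{DMDU})^p$ is a polynomial in the diagonal of $\mathbf D$. Its expectation is unchanged if we replace that diagonal by any random vector, real or complex, with the same moments. We construct such a vector which typically has only $O(d)$ nonzero coordinates.

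For $\mathbf w\in[0,\infty)^n$, put $\mathbf S(\mathbf w)=\sum_jw_j\mathbf u_j\mathbf u_j^\top$. Algorithm 1 repeatedly doubles or deletes one weight. It is used only in the analysis.

> **Algorithm 1:** Doubling or deleting weights
>
> Set $\mathbf w\leftarrow(1,\dots,1)$.
>
> **While** $|\operatorname{supp}\mathbf w|>200d$ and $\|\mathbf S(\mathbf w)\|\le4$:
>
> 1. Choose $x>\|\mathbf S(\mathbf w)\|$ so that $\mathbf R=(x\mathbf I_d-\mathbf S(\mathbf w))^{-1}$ satisfies $\operatorname{tr}(\mathbf R^2)=d$.
> 2. Choose the first $j\in\operatorname{supp}\mathbf w$ minimizing $w_j\mathbf u_j^\top(\mathbf R+\mathbf R^2)\mathbf u_j$.
> 3. Draw a new Rademacher variable $\eta$ and set $w_j\leftarrow(1+\eta)w_j$.
>
> **Return** $\mathbf w$.

**Lemma 1.** *Suppose no $\mathbf u_j$ is zero. The output of Algorithm 1 has entries in $\{0\}\cup[1,\infty)$ and satisfies:*

1. *$\mathrm E\prod_{j\in I}w_j=1$ for every $I\subset[n]$;*
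2. *$\|\mathbf S(\mathbf w)\|\le8$;*
3. *$\Pr(|\operatorname{supp}\mathbf w|>L)\le e^{-L/800}$ for every integer $L\ge200d$.*

The proof uses the barrier method of Batson et al. (2012), with the potential of Allen-Zhu et al. (2015). Sparsification by multiplicative changes of weights appears in Reis and Rothvoss (2020) and Lau et al. (2025). Unbiased products of adaptively chosen weights are familiar from priority and threshold sampling (Duffield et al., 2007; Ting, 2022). What we need is all three properties at once.

Given the weights, we attach to each surviving coordinate a complex variable whose positive even moments all equal $w_j$. Prescribing moments through a positive law in the complex plane is a known device (Weingarten, 2002). This leads to the following comparison.

**Theorem 2.** *Let $\mathbf U\in\mathbb R^{n\times d}$ have orthonormal columns, and let $p\ge2$ be even.*

*(i) There is a random set $J\subset[n]$, whose law depends only on $\mathbf U$, such that $\Pr(|J|>L)\le e^{-L/800}$ for all integers $L\ge200d$, and every fixed real symmetric $\mathbf M$ satisfies*

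$$\mathrm E\operatorname{tr}\big((\mathbf U^\top\mathbf{DMDU})^p\big)\le d\,24^p\,\mathrm E\|\mathbf M_J\|^p.$$

*(ii) There is an absolute constant $C_0$ such that every random real symmetric $\mathbf M$ independent of $\mathbf D$ satisfies*

$$\mathrm E\operatorname{tr}\big((\mathbf U^\top\mathbf{DMDU})^p\big)\le d\,C_0^p\max_{|I|\le2\max\{d,p\}}\mathrm E\|\mathbf M_I\|^p.$$

Theorem 2 is related to the theorem of Krahmer and Ward (2011), by which column signs turn a restricted isometry into a Johnson–Lindenstrauss transform. Their hypothesis controls all small principal submatrices simultaneously. In part (ii), the maximum stands outside the expectation. No union bound over $I$ is needed, so $n$ does not enter the estimate.

## 5 OPTIMALITY FOR SIGN-CONSISTENT OSES

We now show that no other choice of supports or magnitudes improves on Theorem 1 among sign-consistent matrices. We consider the range

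$$d\ge d_0,\qquad d^{-1/4}\le\epsilon\le\tfrac12,\qquad e^{-d^{1/4}}\le\delta\le\tfrac1{100},\qquad n\ge d^2/\delta,\tag{5}$$

where $d_0$ is a sufficiently large absolute constant.

**Theorem 3.** *There are absolute constants $0<c_1\le1\le C_1$ such that the following holds. Assume (5), $e\le K\le d^{1/4}$ and $s\ge1/\epsilon$, and put*

$$\Psi(K)=\frac{\ell}{\log(K/\epsilon)}+\sqrt{\frac\ell{\log K}}.$$

*Consider sign-consistent $(d,\epsilon,\delta)$-OSEs with $n$ columns, at most $Kd/\epsilon^2$ rows and at most $s$ nonzeros per column.*

*(i) If $\min\{\epsilon s,K\}\ge C_1\Psi(K)$, then a sign-consistent SJLT is such an OSE.*

*(ii) If $\min\{\epsilon s,K\}<c_1\Psi(K)$, then no such OSE exists.*

**Corollary 1.** *Under (5), the least number of rows of a sign-consistent $(d,\epsilon,\delta)$-OSE, sparse or not, is*

$$\Theta\left(\frac d{\epsilon^2}\left(\frac\ell{\log(\ell/\epsilon)}+\sqrt{\frac\ell{\log\ell}}\right)\right).$$

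For fixed $\epsilon$ and $\delta$, this is $\Theta(d\log d/\log\log d)$, whereas $O(d)$ rows suffice with unrestricted signs.

Three obstructions account for the bound. Nonnegative columns have a common mean, which forces (4). Many columns may meet in one row, which forces the first term of $\Psi$. One column may meet many others, which forces the second. Random coordinate subspaces and crowded rows were used for lower bounds by Nelson and Nguyen (2014). The role of the $\ell_1$ norms of sign-consistent columns was identified by Allen-Zhu et al. (2014).

## 6 THE EARLY-STOPPED HADAMARD TRANSFORM

Wang and Xu (2022) obtained a fast sparse OSE by stopping the Hadamard transform early. For powers of two $s\le m\le n$, it is

$$\mathbf\Pi_{\rm WX}=s^{-1/2}\operatorname{diag}(\mathbf P_1,\dots,\mathbf P_s)(\mathbf H_s\otimes\mathbf I_{n/s})\mathbf{GD}.$$

Here $\mathbf H_s$ is the Walsh–Hadamard matrix with entries $\pm1$, and $\mathbf G$ is a uniform permutation matrix. Each $\mathbf P_i$ has $n/s$ columns drawn uniformly from the standard basis of $\mathbb R^{m/s}$. All choices are independent. Applying $\mathbf\Pi_{\rm WX}$ to a vector takes $O(n\log(2s))$ operations.

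Their guarantee uses $s=\Theta(\ell^2/\epsilon)$ and $m=\Theta(d\ell^6/\epsilon^2)$. It also requires $\log n=\Omega(\ell\log(d\ell/\epsilon))$, and they asked whether this can be relaxed.

**Proposition 1.** *Let $\beta=1+\ell/\operatorname{Log}(n/(sd_*))$. There is an absolute constant $C$ such that $\mathbf\Pi_{\rm WX}$ is a $(d,\epsilon,\delta)$-OSE whenever*

$$s\ge C\beta\ell/\epsilon,\qquad n\ge m\ge C\beta sd_*/\epsilon.$$

Since $\beta\le2\ell$, the choice $s=\Theta(\ell^2/\epsilon)$ and $m=\Theta(d_*\ell^3/\epsilon^2)$ works for every $n\ge m$. If moreover $n\ge sd_*(d/\delta)^\gamma$ for a fixed $\gamma>0$, then $s=\Theta(\ell/\epsilon)$ and $m=\Theta(d_*\ell/\epsilon^2)$ suffice.

## 7 DISCUSSIONS

We have shown that one random sign per column and an upper bound on the joint probabilities of the support are enough for a sparse subspace embedding. In the range (5), the resulting dimension is optimal among all sign-consistent matrices. Theorem 2 also applies to any other sketch which begins by randomizing signs.

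We have not optimized the constants. We do not prove a matching lower bound outside (5), and we do not claim that Proposition 1 is sharp.

# Supplementary Material

## A PROOF OF THEOREM 1

We first estimate the distortion on a coordinate subspace, and then apply Theorem 2, which is proved independently in Section C.

Let $p\ge2$ be even, $k\ge p$ an integer, and $q>0$. Put

$$\mu=kq,\qquad\nu=mq^2,\qquad\lambda=kmq^2.$$

Call $t>0$ *admissible* if

$$\lambda\le t^2,\qquad\mu\le t,\qquad t^2\operatorname{Log}\frac{t^2}\lambda\ge p,\qquad t\operatorname{Log}\frac t{\max\{\mu,\nu\}}\ge p.\tag{6}$$

A *walk* is a sequence $\omega=(j_1,i_1,\dots,j_p,i_p)$ with $j_\tau\in[k]$, $i_\tau\in[m]$ and $j_\tau\ne j_{\tau+1}$, where $j_{p+1}=j_1$. Its step $\tau$ traverses the edges $(i_\tau,j_\tau)$ and $(i_\tau,j_{\tau+1})$ of the complete bipartite graph of rows and columns. Let $b(\omega)$ be the number of distinct edges traversed. The walk is *doubled* if no edge is traversed exactly once. Every $m\times k$ matrix $\mathbf Z$ satisfies

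$$\operatorname{tr}\big(\operatorname{off}(\mathbf Z^\top\mathbf Z)^p\big)=\sum_\omega\prod_{\tau=1}^pz_{i_\tau,j_\tau}z_{i_\tau,j_{\tau+1}}.\tag{7}$$

The following estimate is proved in Section B.

**Lemma 2.** *If $t$ is admissible, then $\sum_{\omega\text{ doubled}}q^{b(\omega)}\le k(Ct)^p$ for an absolute constant $C$.*

**Proposition 2.** *Let $\mathbf\Pi$ satisfy Assumption 1, and put $\mathbf M=\mathbf\Pi^\top\mathbf\Pi-\mathbf I_n$ and $q=2cs/m$. Let $t$ be admissible. Under scheme (b), assume also that $\lambda\le t$ and $\mu\le1$. Then every $I\subset[n]$ with $|I|\le k$ satisfies*

$$\mathrm E\|\mathbf M_I\|^p\le k^2(Ct/s)^p.$$

*Proof.* The columns of $\mathbf\Pi$ have unit length, so $\mathbf M=\operatorname{off}(\mathbf\Pi^\top\mathbf\Pi)$. We bound $\|s\mathbf M_I\|^p$ by $\operatorname{tr}((s\mathbf M_I)^p)$ and expand by (7), adding zero columns if $|I|<k$.

Under scheme (a), a walk which is not doubled has expectation zero. Every other walk contributes at most $(q/2)^{b(\omega)}$ by condition 4. Lemma 2 gives the result.

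Under scheme (b), we use the bound $(q/2)^{b(\omega)}$ for all walks. Note that $q\le\mu\le1$. If $\mathbf Z$ is an $m\times k$ matrix of independent Bernoulli$(q/2)$ variables, then (7) gives

$$\mathrm E\|s\mathbf M_I\|^p\le\mathrm E\operatorname{tr}\big(\operatorname{off}(\mathbf Z^\top\mathbf Z)^p\big)\le k\,\mathrm E\|\operatorname{off}(\mathbf Z^\top\mathbf Z)\|^p.\tag{8}$$

Put $\mathbf Y=\mathbf Z-\mathrm E\mathbf Z$ and $\mathbf y=\mathbf Y^\top\mathbf 1$. Expand $\mathbf Z^\top\mathbf Z$, and bound the terms containing $\mathrm E\mathbf Z$ by their Frobenius norms. This yields

$$\|\operatorname{off}(\mathbf Z^\top\mathbf Z)\|\le\lambda+q\sqrt k\,\|\mathbf y\|+\|\operatorname{off}(\mathbf Y^\top\mathbf Y)\|.\tag{9}$$

For the last term, let $\mathbf W=\mathbf Z-\mathbf Z'$, where $\mathbf Z'$ is an independent copy of $\mathbf Z$. Then $\operatorname{off}(\mathbf Y^\top\mathbf Y)=\mathrm E(\operatorname{off}(\mathbf W^\top\mathbf W)\mid\mathbf Z)$. The entries of $\mathbf W$ are independent and symmetric, lie in $\{-1,0,1\}$, and are nonzero with probability at most $q$. Jensen's inequality, (7) and Lemma 2 give

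$$\mathrm E\|\operatorname{off}(\mathbf Y^\top\mathbf Y)\|^p\le k(Ct)^p.$$

For the middle term, the $y_j$ are independent centered binomials with $\mathrm Ee^{\pm y_j}\le e^{mq}$. Hence $\Pr(|y_j|>mq+1+x)\le e^{-x}$ for $x\ge0$. We may thus couple $\mathbf y$ with a standard Gaussian vector $\mathbf g\in\mathbb R^{2k}$ so that

$$|y_j|\le mq+1+\tfrac12(g_{2j-1}^2+g_{2j}^2),\qquad j\in[k].$$

It follows that $\|\mathbf y\|\le\sqrt k(mq+1)+\|\mathbf g\|_4^2$. The function $\|\mathbf g\|_4$ is 1-Lipschitz with mean at most $(6k)^{1/4}$. By Gaussian concentration, its $L^{2p}$ norm is at most $(6k)^{1/4}+C\sqrt p$. Since $p\le k$, we obtain

$$q\sqrt k\,\|\mathbf y\|_{L^p}\le C(\lambda+\mu+\mu\sqrt p).$$

By (6), $p\le t\operatorname{Log}(t/\mu)\le t^2/\mu$. As $\mu\le1$, this implies $\mu\sqrt p\le t$. The right side of (9) therefore has $L^p$ norm at most $Ck^{1/p}t$, and (8) completes the proof. □

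We now fix

$$p=2\lceil\ell/2\rceil,\qquad k=2\max\{d,p\}.\tag{10}$$

Then $\ell\le p\le3\ell$, $k\le6d_*$ and $k\le2e^p$.

Under both schemes, $\mathbf{\Pi D}$ has the same law as $\mathbf\Pi$ when $\mathbf D$ is independent of $\mathbf\Pi$. For any matrix with this invariance, the OSE property follows from

$$\max_{|I|\le k}\|\mathbf M_I\|_{L^p}\le\frac\epsilon{e^2C_0}.\tag{11}$$

Indeed, Theorem 2(ii) and Markov's inequality then give $\Pr(\|\mathbf U^\top\mathbf{MU}\|>\epsilon)\le de^{-2p}<\delta$.

Since $k^{2/p}\le2e^2$, Proposition 2 yields (11) if its hypotheses hold with $t=\epsilon s/C_2$, where $C_2$ is a large absolute constant. For this $t$, there is $K\ge1$, depending only on $c$, such that

$$\frac{t^2}\lambda\ge\frac{\epsilon^2m}{Kd_*},\qquad\frac t\mu\ge\frac{\epsilon m}{Kd_*},\qquad\frac t\nu\ge\frac{\epsilon m}{Ks},\qquad\min\Big\{\frac t\lambda,\frac1\mu\Big\}\ge\frac{\epsilon m}{Ksd_*}.$$

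Take the constant in Theorem 1 large enough. The first inequality in (3) gives $\lambda\le t^2$ and $\mu\le t$. The second, together with (1), gives the remaining conditions in (6). Finally, (4) gives $\lambda\le t$ and $\mu\le1$. This proves Theorem 1. □

## B COUNTING WALKS IN BIPARTITE GRAPHS

This section proves Lemma 2.

The edges traversed by a doubled walk form a connected simple bipartite graph $\mathcal G$. Let it have $a$ column vertices, $r$ row vertices and $b$ edges. Every row vertex has degree at least two, and $b\le p$. Define

$$h=b-2r,\qquad g=b-a-r+1,\qquad\rho=\max\{\sqrt r,h,g\}.$$

Thus $h$ is the sum of $\deg(i)-2$ over the rows, and $g$ is the cycle rank of $\mathcal G$. Both are nonnegative. We also have $a=r+h+1-g$, so $g\le r+h\le p$.

**Lemma 3.** *The number of doubled walks with a given graph $\mathcal G$ is at most*

$$5^pa\,(3\rho)^{p-b}\prod_v\deg(v)^{\deg(v)},$$

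*where $v$ runs over all vertices of $\mathcal G$.*

*Proof.* Call a row *thin* if it has degree two, and *thick* otherwise. We use three nonnegative matrices.

Let $\mathbf N$ be the $r\times a$ matrix with entry $(\deg(i)\deg(j))^{-1/2}$ at each edge $(i,j)$ and zeros elsewhere. The Cauchy–Schwarz inequality gives $\|\mathbf N\|\le1$.

Let $\mathbf T$ be the $r\times a$ indicator matrix of the edges at thick rows. A thick row has $\deg(i)\le3(\deg(i)-2)$, so $\|\mathbf T\|^2\le\|\mathbf T\|_F^2\le3h\le3\rho$.

Let $\mathbf A$ be the adjacency matrix of the multigraph on the columns in which each thin row is an edge between its two neighbors. The subdivision of this multigraph is a subgraph of $\mathcal G$, so its cycle rank is at most $g$. It therefore consists of a forest with at most $r$ edges and at most $g$ further edges. Hence $\|\mathbf A\|\le\sqrt{2r}+g\le3\rho$.

In each walk, mark the first two traversals of every edge. Give a marked traversal of $(i,j)$ the weight $N_{i,j}$, and an unmarked traversal the weight one. The product of the weights along any of our walks is $\prod_v\deg(v)^{-\deg(v)}$.

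Since $j_\tau\ne j_{\tau+1}$, every step through a thin row uses both of its edges. Its two traversals are therefore both marked or both unmarked. There are five types of steps:

| Marked traversals | Row | Transfer matrix |
|---|---|---|
| both | any | $\mathbf N^\top\mathbf N$ |
| first only | thick | $\mathbf N^\top\mathbf T$ |
| second only | thick | $\mathbf T^\top\mathbf N$ |
| neither | thick | $\mathbf T^\top\mathbf T$ |
| neither | thin | $\mathbf A$ |

A step with $u$ unmarked traversals has a transfer matrix of norm at most $(3\rho)^{u/2}$. Every walk has $2p-2b$ unmarked traversals. For a fixed sequence of types, the total weight of the walks is at most the trace of the product of the transfer matrices, and hence at most $a(3\rho)^{p-b}$. There are at most $5^p$ such sequences. □

*Proof of Lemma 2.* Fix $(a,r,b)$. There are at most $k^am^r/(a!\,r!)$ choices of vertex sets, and at most $4^b$ choices of degrees.

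For given degrees, there are at most $b!/\prod_v\deg(v)!$ graphs. To see this, match the $b$ half-edges at rows with the $b$ half-edges at columns. Each simple graph arises from exactly $\prod_v\deg(v)!$ matchings.

We combine these counts with Lemma 3 and the inequalities

$$\prod_v\frac{\deg(v)^{\deg(v)}}{\deg(v)!}\le e^{2b},\qquad\frac{a\cdot b!}{a!\,r!}\le e^{2p}p^{1+b-a-r}=e^{2p}p^g.$$

The second uses $a\le b\le p$ and $p^x/x!\le e^p$. Since $k^am^rq^b=k^{1-g}\lambda^r\mu^h$, the walks with parameters $(a,r,b)$ contribute at most $kC^pQ$, where

$$Q=\Big(\frac pk\Big)^g\lambda^r\mu^h\rho^{p-2r-h}=\Big(\frac pk\Big)^g\Big(\frac\lambda{\rho^2}\Big)^r\Big(\frac\mu\rho\Big)^h\rho^p.$$

There are at most $p^3$ triples, so it suffices to prove $Q\le(et)^p$.

If $\rho\le t$, the first expression gives $Q\le t^p$. Otherwise, write $\rho=xt$ with $x>1$. All three fractions in the second expression are then at most one. Put $\zeta=\max\{\mu,\nu\}$.

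*Case $\rho=\sqrt r$.* Here $t^2<p$, so (6) forces $t^2\log(t^2/\lambda)\ge p$. Thus

$$Q\le(\lambda/t^2)^{x^2t^2}(xt)^p\le e^{-x^2p}x^pt^p\le t^p.$$

*Case $\rho=h$.* Here $t<p$, so (6) forces $t\log(t/\zeta)\ge p$. Thus

$$Q\le(\zeta/t)^{xt}(xt)^p\le e^{-xp}x^pt^p\le t^p.$$

*Case $\rho=g$.* Again $t\log(t/\zeta)\ge p$. Using $g\le r+h$ and $t<g\le p\le k$, we obtain

$$Q\le\Big(\frac pk\max\Big\{\frac\lambda{g^2},\frac\mu g\Big\}\Big)^gg^p=\Big(\frac pg\Big)^g\max\Big\{\frac\nu g,\frac\mu k\Big\}^gg^p\le e^p(\zeta/t)^{xt}(xt)^p\le(et)^p.$$

This proves Lemma 2. □

## C PROOFS OF LEMMA 1 AND THEOREM 2

### C.1 Proof of Lemma 1

Before each iteration, $w_j\|\mathbf u_j\|^2\le4$ for every $j$. Each weight can therefore be doubled only a bounded number of times, and the number of iterations has a deterministic bound. Every nonzero weight is a power of two and is at least one.

An iteration multiplies a single weight, chosen from the past, by a new variable of mean one. Hence $\prod_{j\in I}w_j$ is a martingale, which proves property 1. An iteration at most doubles $\|\mathbf S(\mathbf w)\|$, which proves property 2.

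For property 3, define

$$\Phi(\mathbf S)=\min_{x>\|\mathbf S\|}\Big\{x+\frac1d\operatorname{tr}(x\mathbf I_d-\mathbf S)^{-1}\Big\}.$$

Then $\Phi(\mathbf S)>\|\mathbf S\|$ and $\Phi(\mathbf I_d)=3$. The minimizer is characterized by $\operatorname{tr}(\mathbf R^2)=d$, so it is the number $x$ in Algorithm 1. By Cauchy–Schwarz, $\operatorname{tr}\mathbf R\le d$.

Consider an iteration with $N=|\operatorname{supp}\mathbf w|$, and put

$$\alpha_j=w_j\mathbf u_j^\top\mathbf R\mathbf u_j,\qquad\beta_j=w_j\mathbf u_j^\top\mathbf R^2\mathbf u_j/d.$$

Since $\|\mathbf S\|\le4$, we have $\sum_j\alpha_j\le4d$ and $\sum_j\beta_j\le4$. The chosen index thus satisfies $\alpha_j/d+\beta_j\le8/N$. In particular,

$$\alpha_j\le\tfrac12,\qquad\beta_j\le8/N,\qquad\alpha_j\beta_j\le16d/N^2.$$

The new matrix is $\mathbf S'=\mathbf S+\eta w_j\mathbf u_j\mathbf u_j^\top$. As $\alpha_j<1$, we still have $x>\|\mathbf S'\|$. The Sherman–Morrison formula gives

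$$\Phi(\mathbf S')-\Phi(\mathbf S)\le\frac{\eta\beta_j}{1-\eta\alpha_j}=\eta\beta_j+\frac{\alpha_j\beta_j}{1-\eta\alpha_j}\le\eta\beta_j+\frac{32d}{N^2}.\tag{12}$$

Fix an integer $L\ge200d$, and put $\theta=L/400$ and $V=\Phi(\mathbf S)-L/(2N)$. Suppose $N>L$. The support shrinks exactly when $\eta=-1$, and then $L/(2N)$ grows by at least $L/(2N^2)$. By (12), the new value $V'$ satisfies

$$V'-V\le\eta\Big(\beta_j+\frac L{4N^2}\Big)+\frac{32d-L/4}{N^2}.$$

The coefficient of $\eta$ lies between $0$ and $8.25/N$. Using $\cosh y\le e^{y^2/2}$, we get

$$\mathrm E\big(e^{\theta(V'-V)}\mid\text{past}\big)\le\exp\Big(\frac\theta{N^2}\Big(35\theta+32d-\frac L4\Big)\Big)\le1.$$

So $e^{\theta V}$ is a supermartingale until the algorithm ends or $N\le L$. Its initial value is at most $e^{3\theta}$.

If the final support exceeds $L$, the algorithm ended because $\|\mathbf S\|>4$, and at that time $V>7/2$. By optional stopping, this has probability at most $e^{-\theta/2}=e^{-L/800}$. □

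### C.2 Proof of Theorem 2

Indices with $\mathbf u_j=0$ do not affect $\mathbf U^\top\mathbf{DMDU}$, so we delete them. Let $\mathbf w$ be the output of Algorithm 1, and let $J=\operatorname{supp}\mathbf w$.

Given $\mathbf w$, draw independent complex variables $\gamma_j$ as follows. If $w_j=0$, set $\gamma_j=0$. Otherwise, set $\gamma_j=\sqrt{3w_j}\,e^{\mathrm i\vartheta_j}$, where $\vartheta_j$ has the density

$$\frac1{2\pi}\Big(1+2w_j\sum_{r\ge1}(3w_j)^{-r}\cos(2r\vartheta)\Big),\qquad0\le\vartheta<2\pi.$$

This function integrates to one. It is nonnegative because $2w_j/(3w_j-1)\le1$ for $w_j\ge1$. By orthogonality of the trigonometric system,

$$\mathrm E(\gamma_j^{2r}\mid\mathbf w)=w_j,\qquad\mathrm E(\gamma_j^{2r-1}\mid\mathbf w)=0,\qquad r\ge1.$$

Consider a monomial $\prod_j\gamma_j^{a_j}$. Its expectation is zero if some $a_j$ is odd. Otherwise, it is $\mathrm E\prod_{j:a_j>0}w_j=1$ by Lemma 1. These are the moments of independent Rademacher variables. With $\mathbf\Gamma=\operatorname{diag}(\gamma_j)$, we conclude that

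$$\mathrm E\operatorname{tr}\big((\mathbf U^\top\mathbf{DMDU})^p\big)=\mathrm E\operatorname{tr}\big((\mathbf U^\top\mathbf{\Gamma M\Gamma U})^p\big).$$

No complex conjugate occurs in this identity. On the other hand,

$$\|\mathbf U^\top\mathbf\Gamma\|^2=\|\mathbf{\Gamma U}\|^2=\Big\|\sum_j|\gamma_j|^2\mathbf u_j\mathbf u_j^\top\Big\|=3\|\mathbf S(\mathbf w)\|\le24.$$

Since $\mathbf\Gamma$ vanishes outside $J$, we have $\|\mathbf U^\top\mathbf{\Gamma M\Gamma U}\|\le24\|\mathbf M_J\|$. The trace of a $d\times d$ matrix has modulus at most $d$ times its norm. This proves (i).

For (ii), take $J$ independent of $\mathbf M$ and apply (i) conditionally on $\mathbf M$. Put $k_0=\max\{d,p\}$ and $\xi=\max_{|I|\le2k_0}\|\mathbf M_I\|_{L^p}$.

Given $J$, split it into $B=\lceil|J|/k_0\rceil$ sets $J_1,\dots,J_B$ of size at most $k_0$. The block of $\mathbf M$ indexed by $J_a\times J_b$ has norm at most $\|\mathbf M_{J_a\cup J_b}\|$, so

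$$\|\mathbf M_J\|^2\le\sum_{a,b\in[B]}\|\mathbf M_{J_a\cup J_b}\|^2.$$

Minkowski's inequality gives $\mathrm E(\|\mathbf M_J\|^p\mid J)\le(B\xi)^p$. For integers $x\ge200$, we have $\Pr(B>x)\le e^{-xp/800}$. Therefore

$$(\mathrm EB^p)^{1/p}\le200+\sum_{x\ge200}(x+1)e^{-x/800},$$

which is an absolute constant. This proves (ii). □

## D PROOFS OF THEOREM 3 AND COROLLARY 1

We begin with two elementary lemmas.

**Lemma 4.** *Let $\mathbf v_1,\dots,\mathbf v_{2N}$ be i.i.d. nonnegative vectors with mean $\bar{\mathbf v}$ and norm at most $B>0$. If $N\|\bar{\mathbf v}\|\ge100B$, then with probability at least $0.9$,*

$$\sum_{i\le N<j}\langle\mathbf v_i,\mathbf v_j\rangle\ge\tfrac12N^2\|\bar{\mathbf v}\|^2.$$

*Proof.* The sum has mean $N^2\|\bar{\mathbf v}\|^2$. Terms with no common index are independent, and all inner products are nonnegative. The variance is thus at most

$$2N^3\mathrm E\langle\mathbf v_1,\bar{\mathbf v}\rangle^2+N^2\mathrm E\langle\mathbf v_1,\mathbf v_2\rangle^2\le2N^3B\|\bar{\mathbf v}\|^3+N^2B^2\|\bar{\mathbf v}\|^2.$$

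By Chebyshev's inequality, the failure probability is at most $4(0.02+0.0001)<0.1$. □

**Lemma 5.** *Throw $N$ i.i.d. balls. Each lands in one of $M$ bins with total probability at least $\phi$, and is otherwise discarded. Let $h\ge1$ be an integer. Suppose some bin receives at least $h$ balls with probability at most $\eta$, where $\eta':=\eta+e^{-N/2}<1/2$. Then*

$$M\Big(\frac{\phi N}{4eMh}\Big)^h\le2\eta'.$$

*Proof.* Throw a Poisson$(N/4)$ number of balls instead. This number exceeds $N$ with probability at most $e^{-N/2}$, so some load reaches $h$ with probability at most $\eta'$.

The loads are now independent Poisson variables with means $\mu_i$ summing to at least $\phi N/4$. A Poisson variable of integer mean $h$ has median $h$, so every $\mu_i<h$. Bin $i$ thus reaches $h$ with probability at least $e^{-\mu_i}\mu_i^h/h!\ge(\mu_i/(eh))^h$. By independence,

$$\sum_i(\mu_i/(eh))^h\le-\log(1-\eta')\le2\eta'.$$

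Convexity of $x\mapsto x^h$ completes the proof. □

### D.1 Proof of Theorem 3(i)

Take $m=\lfloor Kd/\epsilon^2\rfloor$ and the graph construction with sparsity $s'=\lceil C'\Psi(K)/\epsilon\rceil$. It satisfies Assumption 1 with $c=1$.

We have $\Psi(K)\ge1$ and $d_*\le2d$. If $C_1\ge C'+1$, then $s'\le s$ and $s'\le K/\epsilon\le d$. Hence

$$\frac{\epsilon m}{d_*+s'}\ge\frac K{6\epsilon},\qquad\frac{\epsilon^2m}{d_*}\ge\frac K4.$$

By (1), the sparsity condition in (3) holds for a large absolute constant $C'$. Both conditions on $m$ in Theorem 1 then follow from $K\ge C_1\Psi(K)$, once $C_1$ is large enough. □

### D.2 Proof of Theorem 3(ii)

Suppose such an OSE exists. After adding zero rows, we have $m=\lfloor Kd/\epsilon^2\rfloor\ge d$. Put $T=\min\{\epsilon s,K\}\ge1$ and $N=\lfloor d/2\rfloor\ge d/3$. It suffices to show that

$$T\log(K/\epsilon)\ge\ell/C\qquad\text{and}\qquad T^2\log K\ge\ell/C.\tag{13}$$

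We use throughout that $d$ is large. In particular, $e^{-N/2}\le\delta$.

Sample $d$ column indices independently and uniformly. They are distinct with probability at least $1-\delta$. By averaging, we can fix a realization of the OSE for which the event

$$\mathcal E=\big\{\|(\langle\mathbf z_i,\mathbf z_j\rangle)_{i,j\in[d]}-\mathbf I_d\|\le\epsilon\big\}$$

has probability at least $1-2\delta$, where $\mathbf z_1,\dots,\mathbf z_d$ are the sampled columns.

Changing the sign of a column does not affect $\mathcal E$. Neither does replacing a column of squared norm above $2$ by zero. We may thus assume that the $\mathbf z_i$ are i.i.d. copies of a nonnegative vector $\mathbf z$ with at most $s$ nonzeros and $\|\mathbf z\|^2\le2$. Also, $\mathrm E\|\mathbf z\|^2\ge\Pr(\mathcal E)/2\ge3/8$.

*Step 1: the common mean.* On $\mathcal E$, we have $\sum_{i\le N<j\le2N}\langle\mathbf z_i,\mathbf z_j\rangle\le\epsilon N$. By Lemma 4, either $\|\mathrm E\mathbf z\|^2\le2\epsilon/N$ or $\|\mathrm E\mathbf z\|<100\sqrt2/N$. The second alternative implies the first because $\epsilon N\ge10^4$. Hence

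$$\mathrm E\|\mathbf z\|_1\le\sqrt m\,\|\mathrm E\mathbf z\|\le\sqrt{6K/\epsilon}.$$

Sparsity gives $\|\mathbf z\|_1\le\sqrt{2s}$, so $\mathrm E\|\mathbf z\|_1\le\sqrt{6T/\epsilon}$.

Put $\theta=\epsilon/(384T)$ and $R=\{r:z(r)^2\ge\theta\}$, and define $R_i$ from $\mathbf z_i$ in the same way. Coordinates outside $R$ contribute at most $\sqrt\theta\,\mathrm E\|\mathbf z\|_1\le1/8$ to $\mathrm E\|\mathbf z\|^2$. Therefore

$$\mathrm E\sum_{r\in R}z(r)^2\ge\tfrac14.\tag{14}$$

*Step 2: many columns in one row.* By (14), $\Pr(R\ne\emptyset)\ge1/8$. Send ball $i$ to bin $\min R_i$, and discard it if $R_i$ is empty.

Suppose $\mathcal E$ holds and $h$ balls share a bin. Testing the Gram matrix on their indicator vector gives $(h-1)\theta-\epsilon\le\epsilon$. Hence, on $\mathcal E$, no bin receives $h=\lceil768T\rceil+2$ balls. Lemma 5 gives

$$m\Big(\frac d{32emh}\Big)^h\le6\delta.$$

Since $d\le m\le Kd/\epsilon^2$ and $h\le771T\le771K$, taking logarithms proves the first inequality in (13).

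*Step 3: large entries carry little mass.* Let $\phi$ be the probability that $z(r)^2>\epsilon$ for some $r$. Send each sampled column to its first such coordinate, if there is one. On $\mathcal E$, no bin receives two balls. Lemma 5 gives

$$\phi^2\le64e^2m/d^2\le64e^2d^{-1/4}.$$

These entries therefore contribute at most $2\phi\le1/8$ to (14). It follows that $\mathrm E|R|\ge1/(8\epsilon)$.

*Step 4: one column meeting many others.* The indicator vector $\mathbf v$ of $R$ satisfies

$$\|\mathbf v\|^2\le\frac2\theta\le\frac{768K}\epsilon,\qquad\|\mathrm E\mathbf v\|^2\ge\frac{(\mathrm E|R|)^2}m\ge\frac1{64Kd}.$$

Since $\epsilon d/K^2\ge d^{1/4}$, Lemma 4 applies. With probability at least $0.9$,

$$\sum_{i\le N<j\le2N}|R_i\cap R_j|\ge\frac N{384K}.\tag{15}$$

On $\mathcal E$, we have $\sum_{j\ne i}\langle\mathbf z_i,\mathbf z_j\rangle^2\le\epsilon^2$ for every $i$. Also, $\langle\mathbf z_i,\mathbf z_j\rangle\ge\theta|R_i\cap R_j|$. Thus, on $\mathcal E$,

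$$\sum_{j\ne i}|R_i\cap R_j|\le\sum_{j\ne i}|R_i\cap R_j|^2\le H:=(384T)^2\quad\text{for every }i.\tag{16}$$

By (15) and (16), with probability at least $0.88$, at least $N/(384KH)$ of the sets $R_{N+1},\dots,R_{2N}$ meet $R_1\cup\dots\cup R_N$.

Let $\psi$ be the conditional probability, given $\mathbf z_1,\dots,\mathbf z_N$, that $R_{N+1}$ meets this union. Put $\psi_0=1/(3840KH)$. When $\psi<\psi_0$, the event just described has conditional probability at most $0.1$ by Markov's inequality. Hence $\Pr(\psi\ge\psi_0)\ge0.78$.

The conditional probability of the complement of $\mathcal E$ exceeds $4\delta$ with probability at most $1/2$. We can therefore fix $\mathbf z_1,\dots,\mathbf z_N$ so that it is at most $4\delta$ and $\psi\ge\psi_0$.

Send each $j\in\{N+1,\dots,2N\}$ to the least $i\le N$ with $R_i\cap R_j\ne\emptyset$, if there is one. By (16), on $\mathcal E$ no bin receives $h=\lfloor H\rfloor+1$ balls. Lemma 5 gives

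$$N\Big(\frac{\psi_0}{4eh}\Big)^h\le10\delta.$$

Here $h\le CT^2$ and $h/\psi_0\le CK^5$. Taking logarithms proves the second inequality in (13). □

### D.3 Proof of Corollary 1

Put $K_*=\ell/\log(\ell/\epsilon)+\sqrt{\ell/\log\ell}$. Under (5), we have $\log d\le\ell\le2d^{1/4}$. For large $d$, both $c_1K_*/2$ and $3C_1K_*$ therefore lie in $[\ell^{1/3},\ell/2]\subset[e,d^{1/4}]$. On this interval, $K_*\le\Psi(K)\le3K_*$.

Theorem 3(i), with $K=3C_1K_*$ and $s=\lceil K/\epsilon\rceil$, gives the upper bound. Theorem 3(ii), with $K=c_1K_*/2$ and $s$ arbitrarily large, gives the lower bound. □

## E PROOF OF PROPOSITION 1

The law of $\mathbf\Pi_{\rm WX}$ is invariant under column sign changes. It thus suffices to verify (11) for $\mathbf M=\mathbf\Pi_{\rm WX}^\top\mathbf\Pi_{\rm WX}-\mathbf I_n$, with $p$ and $k$ as in (10). Fix $I$ with $|I|\le k$.

The permutation $\mathbf G$ assigns to the indices $j\in I$ pairs $(h_j,\alpha_j)\in[s]\times[n/s]$, sampled uniformly without replacement. Call $\alpha_j$ the *class* of $j$. Up to a column sign, block $i$ of column $j$ of $\sqrt s\,\mathbf\Pi_{\rm WX}$ is $(\mathbf H_s)_{i,h_j}\mathbf P_i\mathbf e_{\alpha_j}$.

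The diagonal of $\mathbf M$ is zero. Distinct columns of the same class are orthogonal, because the columns of $\mathbf H_s$ are. For different classes, $|sM_{j,j'}|$ is at most the number of $i$ with $\mathbf P_i\mathbf e_{\alpha_j}=\mathbf P_i\mathbf e_{\alpha_{j'}}$.

Let $\mathbf B$ be the matrix of these collision counts, indexed by the classes occurring in $I$, with zero diagonal. Let $\mathbf F$ be the incidence matrix between these classes and $I$. Then $\|\mathbf F\|^2=\kappa$, the largest number of indices of $I$ in one class. The absolute values of the entries of $s\mathbf M_I$ are bounded by the entries of $\mathbf F^\top\mathbf{BF}$, so

$$\|s\mathbf M_I\|\le\kappa\|\mathbf B\|.\tag{17}$$

Stacking $\mathbf P_1,\dots,\mathbf P_s$ gives the block construction, which satisfies Assumption 1 with $c=1$. Column signs do not change the norm of a principal submatrix. We may therefore apply Proposition 2 under scheme (b), conditionally on $\mathbf G$, with $q=2s/m$ and $t=p+\lambda$. Its hypotheses hold because $t\ge p$ and $\mu=2sk/m\le1$. We obtain

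$$\big(\mathrm E(\|\mathbf B\|^p\mid\mathbf G)\big)^{1/p}\le C(p+s^2k/m).\tag{18}$$

Put $\Lambda=\log(n/(sk))$, which is at least one by hypothesis. The probability that $x$ specified indices share the class of another specified index is at most $(s/n)^x$. A union bound gives $\Pr(\kappa>x)\le ke^{-x\Lambda}$ for integers $x\ge0$. So $\kappa$ is stochastically dominated by $1+(\log k+X)/\Lambda$, where $X$ is a standard exponential variable. By (1),

$$\|\kappa\|_{L^p}\le1+3p/\Lambda\le C\beta.$$

Since $\kappa$ depends only on $\mathbf G$, combining this with (17) and (18) yields

$$\|\mathbf M_I\|_{L^p}\le C\beta\Big(\frac\ell s+\frac{sd_*}m\Big).$$

The hypotheses of Proposition 1 now imply (11). □
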